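# Approximately Optimal Ex Post Data Market Design Is PSPACE-Complete with Two States

Claude

*Autonomous unpublished manuscript*

## Abstract

A data seller offers priced experiments to buyers who compete downstream. For two states, two actions, a common prior and regular value distributions, Ravindranath, Jiang and Parkes (2023) used deep learning to discover a closed form for the optimal *ex post* incentive compatible (IC) design. We show that private priors make the problem intractable. Fix any rational intensity of competition $\alpha>0$, and let the input list independent, possibly different, belief distributions for $n$ buyers. Approximating the optimal ex post IC revenue to inverse-polynomial error is PSPACE-hard, even with public stakes and at most four beliefs per buyer. Hardness persists when inverse-polynomial regret is allowed, and this relaxed problem is PSPACE-complete. Unless $\mathrm{PSPACE}=\mathrm{MA}$, polynomial-size neural networks cannot always represent a mechanism of this accuracy, however they are trained. Under Bayesian incentive compatibility, the same accuracy in revenue and regret is attainable in randomized polynomial time.

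## 1 Introduction

Firms buy data to make better decisions, and they also care about what their rivals learn. A data seller therefore has two things to charge for: informing a buyer, and leaving that buyer's competitors uninformed.

Bergemann, Bonatti and Smolin (2018) solve the problem of selling to one buyer with a private prior over two states. Bonatti et al. (2022) solve it for competing buyers with a common prior and private stakes, under Bayesian incentive compatibility (BIC). Ravindranath, Jiang and Parkes (2023), henceforth RJP, train neural networks for both models. Guided by the learned designs, they prove that a comparison of virtual values is optimal under ex post IC, given a common prior and regular distributions.

The natural next model has both competition and private priors. RJP study it experimentally and note that no characterization is known. It looks close to the solved cases, since a type is still a single number. We ask whether its near-optimal mechanisms have any compact description, as a formula or as a network.

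### 1.1 Contributions

Our main result is that approximately optimal ex post IC design in this model is PSPACE-complete (Theorem 2). The number of buyers is part of the input, and inverse-polynomial error is allowed in both revenue and regret. The result holds for every fixed rational $\alpha>0$, with two states, two actions, and at most four beliefs per buyer. Stakes are public, and all equal one when $\alpha\le 1/2$.

A second result concerns representation. Unless $\mathrm{PSPACE}=\mathrm{MA}$, which would collapse the polynomial hierarchy, some markets have no polynomial-size circuit that computes a mechanism of this accuracy (Theorem 3). This covers RJP's RegretNet, as well as any virtual-value rule that can be evaluated efficiently once its parameters are known. More data or better training cannot remove this obstacle.

A third result shows that the solution concept is responsible. Under BIC, randomized polynomial time suffices for the same accuracy (Theorem 9). RJP report that their training method scales with the number of buyers more easily under ex post IC than under BIC. The worst-case complexity of the two design problems is ordered the other way.

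The reduction is built on a *double deviation*. A buyer who is sure of the state can report another belief, ignore the recommendation, and still gain from the errors of rivals. The rent needed to deter this acts as a penalty on a linear inequality between neighboring type profiles. We use these penalties to simulate an interactive proof.

### 1.2 Related work

Cai and Velegkas (2021) give polynomial-time algorithms for explicitly described data markets with one buyer, and with several buyers of whom at most one is informed. Their NP-hardness result uses a succinctly described action set. Bergemann et al. (2022) and Kuwahara, Shimizu and Yago (2026) study posted prices for a single buyer.

Optimal randomized design for a fixed number of agents with listed types is a linear program, while deterministic design is NP-hard (Conitzer and Sandholm, 2002). Daskalakis, Deckelbaum and Tzamos (2014) prove #P-hardness of exact design with many items. Liu, Liu and Wang (2026) study the complexity of exact dominant-strategy design for multi-item auctions.

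Closest to our setting, Gopalan, Nisan and Roughgarden (2015) prove that the exact optimal revenue of a public project with independent one-dimensional types is #P-hard to compute. In their problem the optimal mechanism is simple, and sampling approximates its revenue. We know of no earlier PSPACE-hardness result for approximate, static, randomized design with independent one-dimensional types. Our representation bound complements the generalization bounds of Dütting et al. (2019) and RJP, which leave out the loss from restricting the network class.

We use the interactive proof for PSPACE of Lund et al. (1992) and Shamir (1992), in the form given by Shen (1992). Proof systems have been used to establish PSPACE-hardness of approximation before, for example by Condon et al. (1997). Embedding linear systems in a rigid grid is in the spirit of De Loera and Onn (2006). Our payment calculations follow Myerson (1981). The BIC algorithm adapts ideas of Cai, Daskalakis and Weinberg (2012) and Bhalgat, Gollapudi and Munagala (2013), and we include it to establish the contrast.

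## 2 Preliminaries

We use the binary model of RJP. There are $n\ge2$ buyers and a state $\omega\in\{0,1\}$. Buyer $i$ takes an action $a_i\in\{0,1\}$ and receives
$$v_i\Big(\mathbf 1\{a_i=\omega\}-\frac{\alpha}{n-1}\sum_{j\ne i}\mathbf 1\{a_j=\omega\}\Big).$$
The stake $v_i\in(0,1]$ is public. The buyer's type is the probability $\theta_i$ that he assigns to state 1. Types are independent, with finite supports $\mathcal T_i$. We write $y^+=\max\{y,0\}$.

### 2.1 The Mechanism Design Problem

Given reports $\theta\in\prod_i\mathcal T_i$, a mechanism recommends the correct action to buyer $i$ in state $\omega$ with probability $x_i^\omega(\theta)$. It charges $t_i(\theta)\in[0,1+\alpha]$, since no buyer would accept a higher price. The average error of his rivals is
$$g_i^\omega=\frac1{n-1}\sum_{j\ne i}(1-x_j^\omega).$$

**Individual Rationality.** If a buyer opts out, the seller fully informs his rivals. Relative to this outside option, an obedient buyer has utility
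$$v_i\Big[(1-\theta_i)(x_i^0+\alpha g_i^0)+\theta_i(x_i^1+\alpha g_i^1)-\max\{\theta_i,1-\theta_i\}\Big]-t_i. \tag{1}$$
Ex post individual rationality (IR) requires (1) to be nonnegative at every profile.

**Incentive Compatibility.** A buyer may misreport, and may also reverse or ignore the recommendation. Doing the latter replaces $(x_i^0,x_i^1)$ in (1) by $(1-x_i^0,1-x_i^1)$, $(1,0)$ or $(0,1)$. Let $\mathrm{rgt}_i(\theta)\ge0$ be his largest gain from any such deviation or from opting out, when the others are truthful and obedient. Define
$$\mathrm{RGT}=\mathbb E\sum_i\mathrm{rgt}_i(\theta),\qquad \mathrm{rev}=\mathbb E\sum_i t_i(\theta).$$
A mechanism is ex post IC and IR exactly when $\mathrm{RGT}=0$. Let $\mathrm{OPT}$ be the largest revenue of such a mechanism. A mechanism is *$\varepsilon$-optimal* if $\mathrm{RGT}\le\varepsilon$ and $\mathrm{rev}\ge\mathrm{OPT}-\varepsilon$. The BIC versions of these notions average (1) over $\theta_{-i}$ before choosing a deviation.

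**Example 1.** Consider a buyer with stake one and possible beliefs $0$, $u\in(0,1/2)$ and $1$. His rivals err only in state 1. Report $0$ gives him no information and $\alpha g_i^1=G_1$, at price zero. Report $u$ gives him full information and $\alpha g_i^1=G_2$, at the highest price that type $u$ accepts, $u(1+G_2-G_1)$. Type 1 can make either report and then play action 1. He must therefore receive a rent of
$$G_1+(1-u)\Big(G_2-G_1-\frac{u}{1-u}\Big)^+ .$$
The second term penalizes the seller whenever $G_2-G_1$ exceeds a threshold.

### 2.2 The Computational Problem

Fix a rational $\alpha>0$. An instance of $\mathrm{Revenue}(\alpha)$ lists the stakes, beliefs and probabilities as rationals. It also contains a rational $R$ and an accuracy $\varepsilon$, with $1/\varepsilon$ in unary. The task is to distinguish two cases:

- **Yes:** $\mathrm{OPT}\ge R$.
- **No:** every mechanism with $\mathrm{RGT}\le\varepsilon$ has $\mathrm{rev}\le R-\varepsilon$.

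## 3 Optimal Data Market Design in the Ex Post IC Setting

Let $\sigma=\min\{1,1/(2\alpha)\}$. Call a market *elementary* if every buyer has at most four beliefs and a stake in $\{1,\sigma\}$.

**Theorem 2.** *For every rational $\alpha>0$, $\mathrm{Revenue}(\alpha)$ is PSPACE-complete. It is PSPACE-hard already for elementary markets.*

Since $\mathrm{OPT}\le n(1+\alpha)$, the optimal revenue has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{PSPACE}$.

**Theorem 3.** *Fix a rational $\alpha>0$. Suppose that every elementary market has, for every $\varepsilon$, an $\varepsilon$-optimal ex post mechanism computed by a Boolean circuit of size polynomial in the market's description and $1/\varepsilon$. Then $\mathrm{PSPACE}=\mathrm{MA}$.*

*Proof.* Merlin sends a circuit for an $(\varepsilon/4)$-optimal mechanism. Arthur clips its outputs to their allowed ranges. At any profile he can compute regret by enumerating deviations, so sampling estimates $\mathrm{RGT}$ and $\mathrm{rev}$ to within $\varepsilon/8$ with high probability. He accepts if the first estimate is at most $\varepsilon/2$ and the second is at least $R-\varepsilon/2$. This is an MA protocol for a PSPACE-hard problem. ∎

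A Leaky ReLU network with polynomially many weights of polynomial bit length, and with softmax or sigmoid outputs, can be evaluated to the required precision by such a circuit. Theorem 3 therefore applies to RegretNet.

We reduce from the PSPACE-complete problem of deciding whether a quantified Boolean formula is false. Below, "poly" denotes a polynomial in the length of the formula, with coefficients that may depend on $\alpha$. Proofs appear in Appendix A.

### 3.1 From Formulas to Linear Systems

A *register game* has a memory $r\in\{0,1\}^h$ and a directed acyclic graph of instructions with a start node. Each node does one of the following:

- accepts or rejects;
- branches on a fair coin;
- branches on a binary choice by a prover;
- branches on a specified bit of memory;
- writes a specified value to a specified bit and moves to its successor.

**Lemma 4.** *A formula can be converted in polynomial time to a register game with these properties.*

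1. *If the formula is false, every strategy accepts with probability at most $1/2$ from every initial memory.*
2. *If it is true, some strategy always accepts. From a uniform initial memory, this strategy visits each pair of node and memory with probability at most $2^{-h}$.*

The last property makes the reduction robust to regret. A mechanism can misbehave on a few profiles at almost no cost, so no small set of profiles can be allowed to carry the computation.

For a function $Y$ of bits, let $\Delta_iY$ be its value with bit $i$ set to one minus its value with that bit set to zero. A *system* has unknown functions $Y_a:\{0,1\}^h\to\mathbb R$ and four kinds of constraints:

- **(S1)** $\Delta_iY_a\le i+1$ for every $a$ and every $i\in\{1,\dots,h\}$.
- **(S2)** $Y_a=Y_{a'}+Y_{a''}$ for each triple in a list $\mathcal E$.
- **(S3)** Each $Y_a$ lies between two given integers.
- **(S4)** For $m=0,\dots,h+1$, a designated unknown $Y_m$ equals $P_m(r)=\sum_i(1+\min\{m,i\})r_i$.

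The *violation* of an assignment is the sum, over constraints, of the mean amount by which the constraint fails at a uniform $r$.

**Lemma 5.** *A formula can be converted in polynomial time to a system with bounds of magnitude at most poly. The system is satisfiable if the formula is false. Otherwise, every assignment has violation at least $1/\mathrm{poly}$.*

### 3.2 From Linear Systems to a Single Function

Our market will offer one real number per profile, so we next store the whole system in one function.

A *scalar program* has an unknown $z:\{1,2,3\}\times\{0,1\}^k\to\mathbb R$, written $z_\kappa(b)$. Its data are a parameter $\lambda\in(0,1/2]$, a weight $M\ge1$, offsets $c_j\ge0$, positive integers $w_j$, and convex piecewise-linear functions $f_{\kappa,s}$ for $0\le s\le\sum_jw_j$. With $s(b)=\sum_jw_jb_j$ and uniform expectations, its objective is
$$\Phi(z)=\mathbb E f_{\kappa,s(b)}(z_\kappa(b))+M\,\mathrm{Viol}(z),$$
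$$\mathrm{Viol}(z)=\sum_{j=1}^k\mathbb E(\Delta_jz-c_j)^++\mathbb E\big(\lambda z_2+(1-\lambda)z_3-z_1\big)^+ .$$

The program is *$B$-bounded* if $B$ bounds $M$, $\sum_jw_j$, every $c_j$, the total number of linear pieces, and the magnitudes of all slopes and breakpoints. We also require every jump in slope to be at least one.

**Lemma 6.** *From a formula one can compute in polynomial time an integer $B\le\mathrm{poly}$ and then, for any rational $\lambda\in(0,1/2]$, a $B$-bounded scalar program with parameter $\lambda$ such that:*

1. *if the formula is false, $\Phi(z)=0$ for some $z$ with $|z|\le B$;*
2. *if it is true, $\Phi(z)\ge\lambda/B$ for every $z$.*

### 3.3 From a Single Function to a Market

We use two kinds of buyers. A *passive* buyer has stake $\sigma$ and belief zero. The seller can make him wrong in state 1 as often as she likes.

An *active* buyer has stake one and $K\le3$ equally likely *ordinary* beliefs $0\le u_1<\dots<u_K\le1/2$. With probability $\pi/(1+\pi)$ he instead has belief one, in which case we call him a *monitor*. We allow $\pi=0$. His virtual values are
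$$\varphi_\ell=u_\ell-(K-\ell)(u_{\ell+1}-u_\ell)\quad(\ell<K),\qquad \varphi_K=u_K .$$
When $K\ge2$, we require
$$\pi\le\tfrac1{12},\qquad \varphi_1\le-u_K/4,\qquad \varphi_\ell\ge u_K/4\quad(\ell\ge2). \tag{2}$$

Let $G$ map profiles to $[0,\alpha]$. It represents the contribution of the passive buyers to $\alpha g^1_i$. Fix an active buyer and the reports of everyone else, and call the resulting set of profiles a *line*. Write $G_\ell$ for the value of $G$ at his $\ell$th ordinary belief, and $G_*$ for its value at belief one.

Put $\iota_\ell=0$ if $\ell=1<K$, and $\iota_\ell=1$ otherwise. This indicates whether type $u_\ell$ will be informed. With $y_0=0$, define prices and a rent by
$$y_\ell=\iota_\ell+G_\ell,\qquad \tau_\ell=\sum_{j\le\ell}u_j(y_j-y_{j-1}),\qquad \rho=\max\{0,\;G_1-\tau_1,\;G_K-\tau_K\}.$$
Suppressing the buyer's index on these quantities, let
$$\mathcal R(G)=\sum_{i\text{ active}}\frac1{1+\pi}\,\mathbb E_{\theta_{-i}}\Big[\frac1K\sum_\ell\tau_\ell+\pi\,(G_*+\sigma\alpha-\rho)\Big]. \tag{3}$$

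**Lemma 7.** *Suppose there are $n_0\ge1$ active buyers, and let $\nu=n_0/(n-1)\le1$. There is a number $\Gamma\ge1$, independent of $n$ and polynomial in $n_0$ and the reciprocal of the smallest type probability, such that:*

1. *every mechanism has $\mathrm{rev}\le\max_G\mathcal R(G)+\Gamma(\mathrm{RGT}+\nu)$;*
2. *if $G$ is nondecreasing in each belief, then $\mathrm{OPT}\ge\mathcal R(G)-\Gamma\nu$.*

**Lemma 8.** *From a formula one can compute in polynomial time a collection of active buyers, with all type probabilities at least $1/\mathrm{poly}$, and rationals $C$ and $\gamma\ge1/\mathrm{poly}$, such that:*

1. *if the formula is false, $\mathcal R(G)=C$ for some nondecreasing $G$;*
2. *if it is true, $\mathcal R(G)\le C-\gamma$ for every $G$.*

*Proof of Theorem 2.* Take the active buyers of Lemma 8, and add polynomially many passive buyers so that $\nu\le1$ and $\Gamma\nu\le\gamma/4$. Set $R=C-\gamma/4$ and $\varepsilon=1/\lceil4\Gamma/\gamma\rceil$. If the formula is false, Lemma 7 gives $\mathrm{OPT}\ge R$. If it is true, every mechanism with $\mathrm{RGT}\le\varepsilon$ has revenue at most $C-\gamma/2\le R-\varepsilon$. The market is elementary.

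For membership in PSPACE, take the $(\varepsilon/3)$-optimal mechanism of Theorem 9 below. Its revenue is at least $R-\varepsilon/3$ in the Yes case and at most $R-\varepsilon$ in the No case. Summing over profiles with polynomially many bits of precision distinguishes the two. ∎

## 4 Algorithms for the Ex Post IC and BIC Settings

**Theorem 9.** *Fix a rational $\alpha>0$. For every market of Section 2 and every $\varepsilon\in(0,1]$, the following hold, with resources polynomial in the market's description and $1/\varepsilon$.*

1. *An $\varepsilon$-optimal ex post mechanism can be evaluated at any profile in polynomial space.*
2. *An $\varepsilon$-optimal BIC mechanism can be constructed with high probability in polynomial time. Its signaling rule is an average of polynomially many rules of the form*
$$x_j^\omega(\theta)=\mathbf 1\Big\{\mu_j^{x,\omega}(\theta_j)\ge\frac1{n-1}\sum_{i\ne j}\mu_i^{g,\omega}(\theta_i)\Big\}. \tag{4}$$

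Under BIC, one hidden layer of threshold units therefore suffices for signaling, with reports encoded as indicator vectors. Part 1 shows that small ex post circuits would exist if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. An unconditional lower bound in place of Theorem 3 would thus separate these classes.

## 5 Conclusion

Private priors take ex post data market design from a closed form to PSPACE-completeness, without adding states, actions or dimensions of private information. The other ingredients are needed as well. With $\alpha=0$ or a fixed number of buyers, the problem reduces to linear programs of polynomial size, and under BIC it can be approximated efficiently.

The results have limitations. They concern the worst case, and the polynomial governing the error has large degree. They do not rule out good designs at a fixed accuracy, and they do not conflict with RJP's two-buyer experiments. Our instances also use buyers with different distributions, including beliefs equal to zero and one. We leave open the complexity for identically distributed buyers.

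## A Omitted Proofs

### A.1 Proof of Lemma 4

**Polynomials.** Take the formula in prenex form with a CNF matrix. A standard transformation makes each variable occur at most three times. Replace each occurrence by a fresh, innermost existential variable, and join each original variable to its copies by a cycle of implications. Let there now be $N$ variables.

Set $T=N(N+1)$, and take a field $\mathbb F$ of characteristic two with $6T\le|\mathbb F|\le12T$. Let $\Pi_T$ be the product, over clauses, of $1-\prod(1-\text{literal})$. Obtain $\Pi_{T-1},\dots,\Pi_0$ by applying operators in one variable $X$ at a time:
$$(1-X)\Pi|_0+X\,\Pi|_1,\qquad \Pi|_0\,\Pi|_1,\qquad 1-(1-\Pi|_0)(1-\Pi|_1).$$
These are linearization, $\forall$ and $\exists$. Working from the innermost quantifier outward, linearize every variable and then apply the quantifier. All individual degrees remain at most three, and $\Pi_0$ is the constant truth value of the formula.

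**The game.** The memory holds a point $\mathbf a\in\mathbb F^N$. The current node records a claim, initially 1. In round $j=1,\dots,T$, let $X_i$ be the variable of the operator that takes $\Pi_j$ to $\Pi_{j-1}$.

1. Read $\mathbf a_i$, and let the prover choose a polynomial $p$ of degree at most three.
2. Reject unless the operator, evaluated at $X=\mathbf a_i$ with $p(0),p(1)$ in place of $\Pi|_0,\Pi|_1$, gives the claim.
3. Overwrite the bits of $\mathbf a_i$ with fresh coins, and replace the claim by $p(\mathbf a_i)$.

Finally, evaluate $\Pi_T(\mathbf a)$ literal by literal, and accept if it equals the claim. A node needs only a step counter and a constant number of field elements. The graph is therefore acyclic and of polynomial size.

**Correctness.** If the formula is true, the prover always wins by sending the restriction of $\Pi_j$ to $X_i$. If the claim before round $j$ differs from $\Pi_{j-1}(\mathbf a)$, any polynomial that passes the test differs from this restriction. The next claim is then correct with probability at most $3/|\mathbb F|$. A false formula is therefore accepted with probability at most $3T/|\mathbb F|\le1/2$.

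For the bound on visits, draw all coins in advance. The sequence of positions written is fixed, so the memory after any fixed number of writes is uniform. Each node determines the number of writes that precede it. Visiting that node with memory $r$ therefore has probability at most $2^{-h}$. ∎

### A.2 Proof of Lemma 5

**Construction.** The constants 0 and 1 are available through (S3). Using (S2), introduce
$$D_i=Y_i-Y_{i-1}\quad(1\le i\le h+1),\qquad R_i=D_i-D_{i+1}\quad(1\le i\le h).$$
By (S4), $D_i=\sum_{j\ge i}r_j$ and $R_i=r_i$. Also introduce $1-R_i$ and, by repeated addition of $R_i$, the multiples $2R_i,\dots,(i+1)R_i$. Write $R_{i,0}=R_i$ and $R_{i,1}=1-R_i$, so that $R_{i,b}$ vanishes exactly when $r_i=b$.

For each node $q$ of the game in Lemma 4, introduce $V_q\in[0,1]$ with the following constraints.

| Node $q$ | Constraints |
|---|---|
| start (in addition to its instruction) | $2V_q\le1$ |
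| accept | $V_q=1$ |
| coin, with successors $q_0,q_1$ | $2V_q\ge V_{q_0}+V_{q_1}$ |
| choice | $V_q\ge V_{q_b}$ for $b=0,1$ |
| read bit $i$ | $V_q+R_{i,b}\ge V_{q_b}$ for $b=0,1$ |
| write $b$ to bit $i$, with successor $q'$ | $V_q+R_{i,b}\ge V_{q'}$ |

Express each inequality through (S2), using unknowns in $[0,2]$ for its two sides and its slack. For each write node, add the two unknowns $(i+1)R_i\pm V_q$. Constraint (S1) for these, in direction $i$, forces $\Delta_iV_q=0$. Give all remaining unknowns polynomial bounds that contain their intended values.

**False formulas.** Let $V_q(r)$ be the maximum acceptance probability from $(q,r)$. The table holds, and $\Delta_iV_q=0$ at a node that writes bit $i$.

It remains to check (S1). It holds directly for $P_m$, $D_i$ and the multiples of $R_i$. It holds for unknowns in $[0,2]$ because $i+1\ge2$. The unknowns $(i+1)R_i\pm V_q$ have difference exactly $i+1$ in direction $i$, and at most one in other directions.

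**True formulas.** Consider an assignment with violation $\xi$. Summing errors in the defining equations shows that $R_i$, $1-R_i$ and the multiples of $R_i$ are within $\mathrm{poly}\cdot\xi$ of their intended values in $L^1$. Hence the table holds with the true bits, up to mean error $\mathrm{poly}\cdot\xi$. Likewise, $\mathbb E|\Delta_iV_q|\le\mathrm{poly}\cdot\xi$ at write nodes.

At a nonterminal node, let $d_q(r)$ be the positive part of the expected increase in $V$ over one step, using the larger increase at a choice node. At an accepting node, let $d_q=(1-V_q)^+$. We have $\mathbb E_r d_q\le\mathrm{poly}\cdot\xi$. For a write node this uses
$$V_{q'}(r')-V_q(r)\le (V_{q'}-V_q)(r')+|\Delta_iV_q(r)|,$$
where the new memory $r'$ has density at most two with respect to the uniform distribution.

Run the always-accepting strategy from a uniform memory, and telescope $V$ along the play. The bound on visits gives
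$$1\le\mathbb E V_{\mathrm{start}}+\sum_q\mathbb E_r d_q\le\tfrac12+\mathrm{poly}\cdot\xi .$$
Thus $\xi\ge1/\mathrm{poly}$. ∎

### A.3 Proof of Lemma 6

**Layout.** Start from Lemma 5. Let $o$ be an unknown fixed at zero, and add the triples $(a,a,o)$ and $(a,o,a)$ to $\mathcal E$ for every $a$. Name the unknowns by distinct strings of $2d$ bits with exactly $d$ ones, where $d\ge1$ is logarithmic in their number.

The program's bits are the memory $r$ and an *address* $A=(A_1,A_2,A_3)\in(\{0,1\}^{2d})^3$. Each triple in $\mathcal E$ is thus an address with $3d$ ones. Memory bit $i$ has weight one and offset $i+1$. The address bits have weights $(h+1)2^j$, for $0\le j<6d$, and offset zero. So $\mathrm{Viol}$ penalizes any increase of $z$ along an address bit.

Call a pair $(\kappa,A)$ a *site*. There are polynomially many sites, and each holds a function $z_\kappa(A)$ of $r$. The score $s$ determines $A$ and the number of ones $|r|$. The first term of $\Phi$ can therefore express any sum of costs $\mathbb E_r f(|r|,z_\kappa(A))$, with $f$ convex and piecewise linear in its second argument. To do so, multiply each cost by the number of sites.

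Define three copies of each unknown:
$$Y_a^1=\frac{z_1(a,\mathbf1,\mathbf1)}{\lambda},\qquad Y_a^2=z_2(\mathbf0,a,\mathbf0),\qquad Y_a^3=\frac{1-\lambda}{\lambda}\,z_3(\mathbf0,\mathbf0,a).$$

**Costs.** We include three kinds.

(a) For every $A=(a,a',a'')\in\mathcal E$, include the means of the four *slacks*
$$z_1(A)-z_1(a,\mathbf1,\mathbf1),\qquad z_2(\mathbf0,a',\mathbf0)-z_2(A),$$
$$z_3(\mathbf0,\mathbf0,a'')-z_3(A),\qquad z_1(A)-\lambda z_2(A)-(1-\lambda)z_3(A).$$
These are linear, so they split into costs at single sites.

(b) Include the mean distance of each $Y_a^2$ from its interval in (S3), and include $\mathbb E|z_3(\mathbf0,\mathbf0,o)|$.

(c) For $m=0,\dots,h+1$, put
$$Z_m=(m+1)|r|-Y_m^2,\qquad Z_m^*=(m+1)|r|-P_m=\sum_i(m-i)^+r_i .$$
Let $Q_m$ be the piecewise-linear interpolation of $y\mapsto(y-\mathbb EZ_m^*)^2$ at the integers from $-1$ to $\max Z_m^*+1$, extended linearly. Include $\mathbb EQ_m(Z_m)-\mathrm{Var}(Z_m^*)$.

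The number of pieces, the slopes and the breakpoints have polynomial bounds that do not depend on $\lambda$. All jumps in slope are positive integers.

**False formulas.** Take a solution of the system with $|Y_a|\le B_0\le\mathrm{poly}$, and set $Y_a=0$ for strings $a$ that are not names. Put $(\beta_1,\beta_2,\beta_3)=(\lambda,1,\lambda/(1-\lambda))$ and
$$\tilde z_\kappa(A)=\beta_\kappa Y_{A_\kappa}-2B_0(|A_\kappa|-d).$$
Since $0<\beta_\kappa\le1$, these functions are nonincreasing in every address bit. They are bounded by $B_1=(2d+1)B_0$.

The set $\mathcal U=\mathcal E\cup\{|A|>3d\}$ is upward closed, the set $\mathcal D=\mathcal E\cup\{|A|<3d\}$ is downward closed, and their intersection is $\mathcal E$. Set $z_1=\tilde z_1$ on $\mathcal U$ and $z_1=B_1$ elsewhere. For $\kappa=2,3$, set $z_\kappa=\tilde z_\kappa$ on $\mathcal D$ and $z_\kappa=-B_1$ elsewhere.

Each $z_\kappa$ is still nonincreasing in the address, and (S1) gives the inequalities for the memory bits. On $\mathcal E$, (S2) gives $\lambda z_2+(1-\lambda)z_3=z_1$. Off $\mathcal E$, either $z_1=B_1$ or $z_2=z_3=-B_1$. Hence $\mathrm{Viol}(z)=0$. All three copies of each unknown equal $Y_a$, and every cost vanishes. So $\Phi(z)=0$.

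**True formulas.** Let $z$ be arbitrary. Each of the first three slacks in (a) is a sum of at most $4d$ decreases along address bits. The negative part of the fourth is penalized directly. Since there are polynomially many sites, each slack satisfies
$$\mathbb E[\text{slack}]\ge\mathbb E|\text{slack}|-\mathrm{poly}\cdot\mathrm{Viol}(z).$$

For (c), the one-sided slopes of $Q_m$ at $Z_m^*$ are $2(Z_m^*-\mathbb EZ_m^*)\pm1$. With $W=Z_m-Z_m^*=P_m-Y_m^2$, convexity gives
$$\begin{aligned}
\mathbb EQ_m(Z_m)-\mathrm{Var}(Z_m^*)&\ge\mathbb E|W|+2\,\mathbb E[(Z_m^*-\mathbb EZ_m^*)W]\\
&=\mathbb E|W|+\frac12\sum_{i<m}(m-i)\,\mathbb E\Delta_iW .
\end{aligned}$$
For $i<m$ we have $\Delta_iW=i+1-\Delta_iY_m^2$. The last sum is therefore at least $-\mathrm{poly}\cdot\mathrm{Viol}(z)$.

Choose $M$ to exceed the sum of all these polynomial coefficients by one. Then $\Phi(z)$ is at least the sum of $\mathrm{Viol}(z)$, the mean absolute slacks, the costs (b), and the distances $\mathbb E|Y_m^2-P_m|$. In particular,
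$$\mathbb E|Y_a^1-Y_{a'}^2-Y_{a''}^3|\le\Phi(z)/\lambda\qquad\text{for }(a,a',a'')\in\mathcal E .$$
The added triples and (b) now show that the three copies of each unknown agree to within $O(\Phi(z)/\lambda)$ in $L^1$.

The assignment $(Y_a^2)$ thus has violation at most $\mathrm{poly}\cdot\Phi(z)/\lambda$. Lemma 5 gives $\Phi(z)\ge\lambda/\mathrm{poly}$. Take $B$ larger than all the polynomial bounds above. ∎

### A.4 Proof of Lemma 7

**Upper bound.** Given a mechanism, write $e_j=1-x_j^0$ and define
$$G=\frac\alpha{n-1}\sum_{j\text{ passive}}(1-x_j^1),\qquad E=\alpha\nu+\frac\alpha{n-1}\sum_{j\text{ passive}}e_j .$$
A passive buyer gains $\sigma e_j$ by always playing 0. Hence $\sigma e_j\le\mathrm{rgt}_j$ and $\mathbb E[E]\le\alpha\nu+\alpha\,\mathrm{RGT}/\sigma$. His option to leave gives $t_j\le\mathrm{rgt}_j+\sigma\alpha g_j^0$. Summing,
$$\sum_{j\text{ passive}}t_j\le(1+\alpha)\sum_{j\text{ passive}}\mathrm{rgt}_j+\sigma\alpha\sum_{i\text{ active}}e_i. \tag{5}$$
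It remains to bound $t_i+\sigma\alpha e_i$ for each active buyer.

For an active buyer with belief $u$, the externality terms in (1) total between $uG$ and $uG+E$. Fix one of his lines, and let $\zeta$ be the sum of $\mathrm{rgt}_i+E$ over its profiles. If we replace the externality terms by $uG$, all IC and IR inequalities on this line hold up to $\zeta$.

Let $x_\ell$, $e_\ell$ and $t_\ell$ be his accuracy in state 1, his error in state 0 and his payment at report $u_\ell$. Put $\bar y_\ell=x_\ell+e_\ell+G_\ell$ and $\bar y_0=0$. An ordinary type $u$ who makes this report and obeys gets $u\bar y_\ell-e_\ell-t_\ell$. IR for $u_1$ and the downward IC constraints give
$$t_\ell\le\bar\tau_\ell+3\zeta,\qquad \bar\tau_\ell=\sum_{j\le\ell}u_j(\bar y_j-\bar y_{j-1})-e_\ell .$$

A truthful monitor gets at most $G_*-t_*$. He can leave, or he can report $u_\ell$ and always play 1, which gives $G_\ell-t_\ell$. Therefore
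$$t_*\le G_*-\bar\rho+4\zeta,\qquad\bar\rho=\max\{0,G_1-\bar\tau_1,G_K-\bar\tau_K\}.$$
The monitor's error in state 0 is at most one. So the mean of $t_i+\sigma\alpha e_i$ on the line is at most
$$\frac1{1+\pi}\Big[\frac1K\sum_\ell(\bar\tau_\ell+\sigma\alpha e_\ell)+\pi(G_*+\sigma\alpha-\bar\rho)\Big]+4\zeta. \tag{6}$$

Maximize the bracket over $x_\ell,e_\ell\in[0,1]$, with $G$ fixed. Every $\bar\tau_j$ is nonincreasing in every $e_\ell$, and $\bar\tau_\ell+\sigma\alpha e_\ell$ has slope $u_\ell-1+\sigma\alpha\le0$ in $e_\ell$. So $e_\ell=0$ is optimal.

The slope of the bracket in $x_\ell$ differs from $\varphi_\ell/K$ by at most $\pi u_K$. For $K\ge2$, condition (2) makes $x_\ell=\iota_\ell$ optimal. For $K=1$, both terms of the bracket are nondecreasing in $x_1$, so the same holds. The maximum is thus the bracket in (3).

The expectation of $\zeta$ over lines is at most $\mathrm{RGT}+\mathbb E[E]$ divided by the smallest type probability. Summing (6) and using (5) proves part 1.

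**Lower bound.** Replace $G$ by $\min\{G,\alpha(1-\nu)\}$. This preserves monotonicity and changes $\mathcal R$ by $O(n_0\alpha\nu)$. Consider the following mechanism.

- Passive buyers are told 0 in state 0. In state 1, each is told 0 with probability $G(n-1)/(\alpha(n-n_0))\le1$. Each pays $\sigma\alpha g_j^0$.
- An ordinary type $u_\ell$ is told the state if $\iota_\ell=1$, and is always told 0 otherwise. He pays $\tau_\ell$.
- A monitor is always told 1 and pays $G_*-\rho$.

Passive buyers are obedient and have utility zero. For an active buyer, the errors of the other active buyers add a nonnegative term that does not depend on his report or action. We may ignore it.

With his best action rule, an ordinary type $u$ gets $uy_\ell-\tau_\ell$ from report $u_\ell$, and obedience is such a rule. The $y_\ell$ are nondecreasing and nonnegative. The prices $\tau_\ell$ are therefore nonnegative, and they satisfy IR and IC among ordinary types.

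A monitor's best utility from report $u_\ell$ is $G_\ell-\tau_\ell$. When $K=3$,
$$(G_3-\tau_3)-(G_2-\tau_2)=(1-u_3)(G_3-G_2)\ge0 .$$
So his truthful utility $\rho$ is at least that of every deviation. His price is nonnegative because $G_*\ge G_\ell$.

Finally, an ordinary type $u$ who reports belief one gets at most
$$\rho-(1-u)G_*\le\max\{0,\;uG_1-\tau_1,\;uG_K-\tau_K\},$$
which is at most his truthful utility. The mechanism is thus ex post IC and IR.

Its revenue equals (3), except that the term $\sigma\alpha$, which the passive buyers pay, is multiplied by $(n-n_0)/(n-1)\ge1-\nu$. This proves part 2. ∎

### A.5 Proof of Lemma 8

Take $B$ and the program of Lemma 6, with
$$\lambda=\frac{\min\{1,\alpha\}}{1000B},\qquad\delta=\frac\lambda{4B},\qquad\eta=\frac\delta{1000B}.$$
We will write $G=L+\eta z$, where the level $L$ depends only on the pair $(\kappa,s)$. Different pairs get separate levels. One convex function of $G$ can then impose a different cost on $z$ for each pair.

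**Expanding the revenue.** We have $\sum_\ell\tau_\ell=\sum_\ell\varphi_\ell y_\ell$. Up to a constant, the bracket in (3) is therefore
$$\pi G_*+\frac1K\sum_\ell\psi_\ell G_\ell-\pi H. \tag{7}$$
Here $\psi_\ell=\varphi_\ell$, except that $\psi_1=\varphi_1-K\pi(1-u_1)$ when $K\ge2$. The remaining part of the rent is
$$H=\begin{cases}
\big((1-u_1)G_1-u_1\big)^+,&K=1,\\
\big((1-u_2)(G_2-G_1)-u_2\big)^+,&K=2,\\
\big((u_3-u_2)G_2+(1-u_3)G_3-(1-u_2)G_1-u_2\big)^+,&K=3.
\end{cases}$$

**A buyer for each bit.** For bit $j$, take $K=2$, with $u_1$ representing zero and $u_2$ representing one. Define
$$\frac{u_2}{1-u_2}=\delta w_j+\eta c_j,\qquad \pi=\frac{\eta M}{1-u_2},\qquad u_1=\frac{u_2+\pi-\frac34\delta w_j}{1+\pi}.$$
Then $u_2/(\delta w_j)\in[0.99,1.01]$, $\pi\le\delta/500$ and $u_1/(\delta w_j)\in[0.2,0.3]$, so (2) holds. Moreover,
$$\psi_2-\psi_1=\tfrac32\delta w_j,\qquad \pi H=\eta M\,(\Delta_jG-\delta w_j-\eta c_j)^+ .$$

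**A buyer for $\kappa$.** Let $a=2\lambda/(1+2\lambda)$. Take $K=3$, beliefs $(0,a,3a/2)$, and $\pi=\eta M/(1-a)$. The virtual values are $(-2a,a/2,3a/2)$, so (2) holds, and
$$\pi H=\eta M\,\big(\lambda G_2+(1-\lambda)G_3-G_1-2\lambda\big)^+ .$$

All further buyers will have $K=1$. The profiles without a monitor thus correspond to the points $(\kappa,b)$, and are equally likely.

**Levels.** Define
$$L_{\kappa,s}=\delta(1+s)+h_\kappa,\qquad(h_1,h_2,h_3)=(0,\;\lambda+\lambda^2,\;2\lambda+\lambda^2).$$
Note that $\lambda h_2+(1-\lambda)h_3-h_1=2\lambda$. On profiles without a monitor, put $z=(G-L)/\eta$. The terms $\pi H$ of the buyers defined so far then have total mean $\eta^2M\,\mathrm{Viol}(z)$.

The sum of these buyers' coefficients $\psi$ at $(\kappa,b)$ depends only on $(\kappa,s(b))$. Call it $S_{\kappa,s}$. It is affine in $s$ with slope $3\delta/2$.

Order the pairs $(\kappa,s)$ lexicographically. Since $\delta s\le\lambda/4$, both $L$ and $S$ increase by at least $\delta$ from each pair to the next. Also $\delta\le L\le3\lambda$ and $|S|\le5\lambda$, and the smallest $S$ is at most $-2a$.

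**One convex function.** Partition $[0,\alpha]$ into cells according to the nearest level. Define a continuous function $F$ by $F(0)=0$ and, on the cell of $L_{\kappa,s}$,
$$F'(G)=S_{\kappa,s}+\eta f'_{\kappa,s}\Big(\frac{G-L_{\kappa,s}}\eta\Big).$$
The last term has magnitude at most $\eta B=\delta/1000$. So $F$ is convex, every jump in its slope is at least $\eta$, $|F'|\le6\lambda$, and $F'(0)<0$. It has at most $B$ breakpoints, all in $[\delta/2,4\lambda]$.

Put $C_{\kappa,s}=F(L_{\kappa,s})-S_{\kappa,s}L_{\kappa,s}-\eta^2f_{\kappa,s}(0)$. For every $G\in[0,\alpha]$,
$$F(G)-S_{\kappa,s}G\ \ge\ C_{\kappa,s}+\eta^2f_{\kappa,s}\Big(\frac{G-L_{\kappa,s}}\eta\Big), \tag{8}$$
with equality on the cell of $L_{\kappa,s}$. Indeed, to the right of this cell the left side has slope at least $\delta-\eta B\ge\eta B$, while the right side has slope at most $\eta B$. The argument to the left is symmetric.

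**Buyers for $F$.** Write $F(G)=F'(0)G+\sum_lm_l(G-\beta_l)^+$. Add the following buyers, each with $K=1$:

- for each $l$, one with ordinary belief $u^{(l)}=\beta_l/(1+\beta_l)$ and $\pi=m_l/(1-u^{(l)})$;
- one with ordinary belief zero and $\pi=\sum_lu^{(l)}$;
- one with ordinary belief $-F'(0)$ and $\pi=0$.

By (7), their terms $\psi_1G-\pi H$ sum to exactly $-F(G)$.

Every positive $\pi$ is at least $\eta$. Since $\sum_lm_l\le12\lambda$, the sum of all the $\pi$ is at most $(14+4B)\lambda$. All type probabilities are therefore at least $1/\mathrm{poly}$, and the probability $p_0$ that there is no monitor is at least $1/2$.

**Profiles with a monitor.** Consider raising $G(\theta)$ at one such profile, and divide the rate of change of $\mathcal R$ by the probability of $\theta$. Each monitor contributes 1. A buyer of ordinary type $u_\ell$ contributes at least $\varphi_\ell-3\pi$, because $\rho$ is 1-Lipschitz in each $G_\ell$.

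The negative virtual values have total magnitude at most $5\lambda$. The total rate is therefore at least
$$1-5\lambda-3(14+4B)\lambda>0 .$$
So in maximizing $\mathcal R$ we may set $G=\alpha$ at every profile with a monitor.

**Conclusion.** For such $G$, there is a constant $C_0$ with
$$\mathcal R(G)=C_0-p_0\Big(\mathbb E\big[F(G)-S_{\kappa,s}G\big]+\eta^2M\,\mathrm{Viol}(z)\Big),$$
where the expectation is over uniform $(\kappa,b)$. Set $C=C_0-p_0\,\mathbb E\,C_{\kappa,s}$. By (8),
$$\mathcal R(G)\le C-p_0\eta^2\Phi(z),$$
with equality if $|z|\le B$.

The constant $C_0$ is computable in polynomial time from (3), since $G\equiv\alpha$ on every line where another buyer is a monitor. The distribution of $s(b)$ is computable by dynamic programming, which gives $C$. Let $\gamma=\eta^2\lambda/(2B)$.

If the formula is true, Lemma 6 gives $\mathcal R(G)\le C-\gamma$ for every $G$.

If it is false, take $z$ with $|z|\le B$ and $\Phi(z)=0$. Set $G=L+\eta z$ on profiles without a monitor, and $G=\alpha$ elsewhere. Distinct levels are at least $\delta$ apart and $|\eta z|\le\delta/1000$. Hence $G$ takes values in $[0,\alpha]$, is nondecreasing in each belief, and satisfies $\mathcal R(G)=C$. ∎

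### A.6 Proof of Theorem 9

**A relaxation.** Put $c=1+\alpha$ and $y_i=(x_i^0,x_i^1,g_i^0,g_i^1)$. Under each action rule, utility is affine in $y_i$ and $c$-Lipschitz in the $\ell_1$ norm.

A *plan* for buyer $i$ assigns to each of his types a pair $(\hat y_i,\hat t_i)\in[0,1]^4\times[0,c]$, subject to his IC and IR constraints, as if his report determined $\hat y_i$. Plans form a polytope with a polynomial-size description.

A *relaxed design* consists of a signaling rule and a collection of plans. There is one plan per pair $(i,\theta_{-i})$ in the ex post setting, and one per buyer under BIC. Let $D_i=\hat y_i-y_i$, where $y_i$ is induced by the signaling rule, and is averaged over $\theta_{-i}$ under BIC. Thus $D_i$ is a function of $\theta$ in the first setting and of $\theta_i$ in the second. Let $\mu_i\in[-1,1]^4$ be a function of the same argument.

**The iteration.** Set $\Lambda=\lceil2c(nc+1)/\varepsilon\rceil$ and $T=\lceil4n\Lambda/\varepsilon\rceil^2$. Start from $\mu=0$. In each of $T$ rounds, choose a relaxed design that maximizes
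$$\mathbb E\sum_i(\hat t_i-\Lambda\,\mu_i\cdot D_i). \tag{9}$$
Then replace $\mu_i$ by $\mu_i+D_i/\sqrt T$, clipped to $[-1,1]^4$. An optimal exact mechanism gives a relaxed design with $D=0$, so the maximum is at least $\mathrm{OPT}\ge0$.

The update is online gradient ascent (Zinkevich, 2003). For one coordinate and any $\mu^*\in[-1,1]$,
$$(\mu^{l+1}-\mu^*)^2\le(\mu^l-\mu^*)^2+\frac{2(\mu^l-\mu^*)D^l}{\sqrt T}+\frac1T .$$
Summing gives $\sum_l(\mu^*-\mu^l)D^l\le\sqrt T$. Let bars denote averages over rounds, and take $\mu^*$ to be the sign of $\bar D$. Then
$$\mathbb E\sum_i\bar t_i-\Lambda\,\mathbb E\sum_i\|\bar D_i\|_1\ \ge\ \mathrm{OPT}-\frac{4n\Lambda}{\sqrt T}\ \ge\ \mathrm{OPT}-\varepsilon .$$
In particular, $\mathbb E\sum_i\|\bar D_i\|_1\le(nc+1)/\Lambda\le\varepsilon/(2c)$.

**The mechanism.** Use the average signaling rule, and charge $\min\{c,\bar t_i+c\|\bar D_i\|_1\}$. Revenue is at least $\mathrm{OPT}-\varepsilon$.

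An average of plans is a plan. With the surcharge, any deviation is worth at most what it is worth in the average plan, or at most zero if its price is $c$. Truthful obedience loses at most $2c\|\bar D_i\|_1$ relative to that plan. Hence $\mathrm{RGT}\le\varepsilon$.

**Computation.** Problem (9) separates into one linear program per plan and the pointwise signaling rule (4). In the ex post setting, the multipliers in (4) are evaluated at the whole profile. Choose optimal vertices by a fixed deterministic rule, so that all numbers have polynomial length.

In the ex post setting, the multipliers at a profile depend only on the previous round's multipliers at profiles that differ from it in at most one report. A recursion of depth $T$ therefore evaluates the mechanism in polynomial space.

Under BIC, the multipliers form a table of polynomial size. In each round, estimate every interim $y_i$ from fresh samples, to within $\zeta=\varepsilon/(n\Lambda)$ in the $\ell_1$ norm. By Hoeffding's inequality, polynomially many samples achieve this in all rounds with high probability.

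Use the estimates to define $D_i$, and add $c\zeta$ to the surcharge. The estimated value of (9) is at least $\mathrm{OPT}-\varepsilon$ in each round, and the argument above yields a $3\varepsilon$-optimal mechanism. Rescaling $\varepsilon$ completes the proof. ∎
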